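\documentclass[12pt]{amsart}
\usepackage[text={6.5in,9in},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title[Polynomial smoothing and maximum norm stability]
{Best uniform approximation to $x^{-1}$ and the cost of maximum norm stability in polynomial smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kraus, Vassilevski and Zikatanov built a smoother from the polynomial of best uniform approximation to $x^{-1}$ and bounded its smoothing constant by $O(n^{-2}\ln^2n)$, where $n$ is the degree. Chebyshev smoothers achieve $n^{-2}$. We show that exactly one logarithm can be removed, and that the other is the price of stability in the maximum norm. Consider linear elements on uniform meshes of a square, and coefficients of arbitrary contrast with at most $r$ values, $2\le r\le n^{1/4}$. Among Jacobi-based polynomial smoothers whose maximum norm is at most $K\ge2$ for all these problems, the best smoothing constant has the order $n^{-2}(1+r\ln n/\ln K)$. For fixed $K$, the best approximation on a suitable interval attains this order. The lower bound survives coarse grid correction: for a suitable two-valued coefficient, uniformly convergent two-level methods with degree $O(H/h)$ and coarse dimension $O(H^{-2})$ exist, but each of them amplifies some error by a power of $H/h$ in the maximum norm.
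\end{abstract}

\maketitle

\section{Introduction}
Polynomial approximations to $x^{-1}$ give smoothers whose degree can be raised to compensate for a very coarse second level. Kraus, Vassilevski and Zikatanov \cite{KVZ} use the best uniform approximation on an interval with positive endpoints. Their main result, \cite[Theorem~4.5]{KVZ}, is a smoothing property
\[
\bar R^{-1}\le\sigma D+CA,\qquad \sigma=O(n^{-2}\ln^2n).
\]
Here $\bar R$ is the symmetrized smoother, $D$ is the underlying preconditioner for $A$, and $n$ is the degree of the error polynomial $p$. With a robust coarse space, this yields two-level convergence independent of the coefficient contrast. For the smoothed aggregation polynomials and their relatives, $\sigma$ has the order $n^{-2}$, which is the best that Markov's inequality allows; see \cite{BVV,Lottes,DDFMT}. Comparisons of these polynomials with the best approximation can be found in \cite{BHRZ,Lottes}. In the energy norm, the logarithms thus appear to be a defect of one particular choice.

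We first show that the optimal $\sigma$ for the best approximation has the exact order $n^{-2}\ln n$. Our main result is that \emph{every} polynomial smoother has to pay the remaining logarithm, if it is to be bounded in the maximum norm independently of the contrast, as damped Jacobi is. Let $D$ be the diagonal of $A$ and let the mesh be a uniform mesh of a square. Require $\|p(D^{-1}A)\|_\infty\le K$ for all coefficients with at most $r$ values. Then the smallest possible smoothing constant satisfies
\begin{equation}\label{eq:law}
\sigma_n(r,K)\asymp\frac1{n^2}\Big(1+\frac{r\ln n}{\ln K}\Big),\qquad 2\le r\le n^{1/4},\quad K\ge2 .
\end{equation}
For fixed $K$ the smoother of \cite{KVZ} attains this order, whereas any smoother with $\sigma=O(n^{-2})$ needs $K\ge n^{cr}$ for large $n$. We prove the lower bound for $p(D^{-1}A)$ minus an arbitrary matrix of given rank, so that it applies to two-level methods as well. In the worst case, such a method with $O(H^{-2})$ coarse unknowns needs degree at least $c(H/h)\sqrt{\ln(H/h)}$ to be both uniformly convergent in energy and bounded in the maximum norm. Our upper bounds in the maximum norm concern the smoother alone. The constants are not optimized, and the results say little about small degrees.

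Maximum norm estimates for multigrid on regular elliptic problems are given in \cite{Reusken}. Our tools come mostly from the theory of reversible Markov chains. Barlow and Perkins \cite{BP} showed that a reversible walk on a subset of the lattice can outrun diffusion by a logarithmic factor, and our example is modeled on that idea. We also use the Chebyshev expansion of powers \cite{NR,Carne} and the sharp angle of analyticity of sub-Markovian semigroups \cite{LP}. To our knowledge, the estimates for arbitrary polynomials and coarse spaces, the law \eqref{eq:law}, and the stability of the best approximation smoother are new.

Section~\ref{s:best} computes the smoothing constant of the best approximation. Section~\ref{s:upper} contains the stability estimates, with one technical proof left to the appendix. The example and the lower bound are in Section~\ref{s:lower}. In Section~\ref{s:tl} we deduce \eqref{eq:law} and the two-level statements.

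\section{Smoothing constant of the polynomial of best approximation}\label{s:best}
We write $\|f\|_I$ for the uniform norm on an interval $I$, and $T_j$ for the Chebyshev polynomials. If $f$ has degree at most $j$, Markov's inequality and Taylor's formula give
\begin{equation}\label{eq:markov}
\|f'\|_I\le\frac{2j^2}{|I|}\|f\|_I,\qquad
|f(z)|\le\exp\Big(\frac{2j^2\dist(z,I)}{|I|}\Big)\|f\|_I\quad(z\in\mathbb C).
\end{equation}
Let $\cS_n$ be the set of real polynomials $p(x)=1-xq(x)$ of degree at most $n$ with $|p|<1$ on $(0,2]$. For s.p.d.\ matrices scaled so that $A\le2D$, put
\[
X=D^{-1}A,\qquad R=q(X)D^{-1},\qquad \bar R=2R-RAR=(I-p(X)^2)A^{-1}.
\]
The \emph{smoothing constant} $\sigma(p)$ is the least $\sigma$ such that $\bar R^{-1}\le\sigma D+2A$ for all such pairs. Thus
\begin{equation}\label{eq:sigma}
\sigma(p)=\sup_{0<x\le2}\Big(\frac{x}{1-p(x)^2}-2x\Big)\ge\frac1{2q(0)},
\qquad\text{and}\qquad \|q\|_{[0,2]}\le n^2 .
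\end{equation}
The first inequality follows by letting $x\to0$, and the second from \eqref{eq:markov}.

For $\kappa>1$, let $q_m$ be the best uniform approximation of degree $m$ to $x^{-1}$ on $[2/\kappa,2]$, and set
\[
p_{m,\kappa}(x)=1-xq_m(x),\qquad \delta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \Delta=\frac{\kappa-1}2\,\delta^m .
\]
We need three facts from \cite[Theorem~2.1, Algorithm~2.5, proof of Lemma~3.1]{KVZ}. The maximum of $|p_{m,\kappa}|$ on $[2/\kappa,2]$ equals $\Delta$. All $m+1$ zeros of $p_{m,\kappa}$ lie in this interval. Finally, $q_0=(\kappa+1)/4$, $q_1=((1+\sqrt\kappa)^2-\kappa x)/4$, and
\begin{equation}\label{eq:rec}
q_{j+1}-q_j=\delta^2(q_j-q_{j-1})+(1-\delta^2)\frac{\sqrt\kappa}2\,(1-xq_j).
\end{equation}

\begin{theorem}\label{t:best}
We have $p_{m,\kappa}\in\cS_{m+1}$ if and only if $\Delta<1$. In that case
\[
\sigma(p_{m,\kappa})\ge\frac{2}{\kappa+1+2m\sqrt\kappa},
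\]
with equality if $\Delta^2\le1/2$. The infimum of $\sigma(p_{m,\kappa})$ over all $\kappa$ with $\Delta<1$ is $(1+o(1))\,m^{-2}\ln m$ as $m\to\infty$.
\end{theorem}
\begin{proof}
Induction in \eqref{eq:rec} gives $q_{j+1}(0)-q_j(0)=\sqrt\kappa/2$. If $x_i$ are the zeros of $p=p_{m,\kappa}$, then
\begin{equation}\label{eq:t}
t:=q_m(0)=\sum_i\frac1{x_i}=\frac{\kappa+1}4+\frac{m\sqrt\kappa}2,
\qquad 0\le p(x)=\prod_i\Big(1-\frac x{x_i}\Big)\le e^{-tx}
\end{equation}
for $0\le x\le2/\kappa$. This proves the first assertion, and the lower bound follows from \eqref{eq:sigma}. On $(0,2/\kappa]$ we have $x/(1-p^2)\le x/(1-e^{-2tx})\le x+1/(2t)$. On $[2/\kappa,2]$ we have $x/(1-p^2)\le2x$ if $\Delta^2\le1/2$. This gives the equality.

Both $\Delta$ and $t$ increase with $\kappa$. For $\sqrt\kappa=\beta m/\ln m$ with fixed $\beta$,
\[
\ln\Delta=2(1-\beta^{-1})\ln m-2\ln\ln m+O(1),\qquad 2t=(\beta+o(1))\,m^2/\ln m .
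\]
Hence $\Delta\to0$ for $\beta=1$ and $\Delta\to\infty$ for every $\beta>1$, and the last assertion follows.
\end{proof}

\section{Stability in the maximum norm}\label{s:upper}
From now on $A=\sum_T\alpha_TA_T$ is the stiffness matrix of $-\nabla\cdot\alpha\nabla$ for linear elements in dimension $d=2$ or $3$, and $D$ is its diagonal. The coefficient equals $\alpha_T>0$ on the element $T$. Rows and columns of Dirichlet nodes are deleted. We also allow pure Neumann conditions, since the bounds on functions of $X$ below do not use invertibility. Distances between nodes are counted in mesh edges.
\begin{itemize}
\item \textsf{Mesh assumption:} The off-diagonal entries of each $A_T$ are nonpositive. After a common scaling, its diagonal entries at the vertices of $T$ lie in $[1/c_0,c_0]$. Each node belongs to at most $c_0$ elements, and for every $n\ge1$ at most $c_0n^d$ nodes are within distance $n$ of it.
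\end{itemize}
This holds on quasi-uniform, shape regular, nonobtuse meshes. The letters $c,C$ denote positive constants depending only on $c_0$. Since $I-X$ is nonnegative with row sums at most one, we have $A\le2D$, $\|I-X/2\|_\infty\le1$, and $\|e^{-tX}\|_\infty\le1$ for $t\ge0$.

Throughout this section $\alpha$ takes at most $r$ values, with no restriction on their sizes or their arrangement. The following lemma, proved in the appendix, is what removes the contrast from the estimates.

\begin{lemma}\label{l:calc}
There is $C_1\ge4$, depending only on $c_0$, with the following property. Let $n\ge2$ and $L=C_1r\ln n$. Let $o$ be a node, and let $u$ vanish at distances greater than $n$ from $o$, with $\|u\|_\infty\le1$. Then
\begin{equation}\label{eq:deriv}
|((tX)^je^{-tX}u)(o)|\le2\big(e^2j(2j+L)\big)^{j/2},\qquad 0<t\le n^2,\quad j\ge1,
\end{equation}
and, for every entire function $g$,
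\begin{equation}\label{eq:crude}
|(g(X)u)(o)|\le e^L\max_{\cN}|g|,\qquad \cN=\{z\in\mathbb C:\dist(z,[0,2])\le n^{-4}\}.
\end{equation}
\end{lemma}

\subsection{The polynomial of best approximation}
We show that this smoother nearly obeys the maximum principle once its degree is a large multiple of $r\sqrt\kappa\ln n$.

\begin{theorem}\label{t:stable}
Let the mesh assumption hold and let $\alpha$ take at most $r$ values. There is $C_2=C_2(c_0)$ such that, if $m\ge1$, $n=m+1$ and $m\ge C_2r\sqrt\kappa\ln n$, then $p_{m,\kappa}\in\cS_n$ and
\[
\sigma(p_{m,\kappa})\le\frac1{m\sqrt\kappa},\qquad
\|p_{m,\kappa}(X)\|_\infty\le1+\frac{C_2r\sqrt\kappa\ln n}{m}.
\]
\end{theorem}
\begin{proof}
Write $p=p_{m,\kappa}$, $\mu=2/\kappa$ and $s=t\mu$, with $t$ from \eqref{eq:t}. Then $m/\sqrt\kappa\le s\le m/\sqrt\kappa+1$. Taking $C_2\ge800C_1$, we have $m/\sqrt\kappa\ge800L$. Since $\kappa\le m^2$ and $\delta\le e^{-2/\sqrt\kappa}$,
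\begin{equation}\label{eq:small}
\Delta\le\tfrac12m^2e^{-2m/\sqrt\kappa}\le\tfrac12e^{-m/\sqrt\kappa}\le e^{-s/2}.
\end{equation}
Theorem~\ref{t:best} gives $p\in\cS_n$ and the bound on $\sigma(p)$. In particular, $t\le n^2$.

We compare $p$ with $e^{-tx}$. The numbers $z_i=tx_i$ satisfy $z_i\ge s$ and $\sum1/z_i=1$. Put
\[
F(z)=e^zp(z/t)=\prod_i(1-z/z_i)e^{z/z_i}=\sum_{j\ge0}F_jz^j .
\]
From $|(1-w)e^w|^2=(1-2\operatorname{Re}w+|w|^2)e^{2\operatorname{Re}w}\le e^{|w|^2}$ we get $|F(z)|\le e^{|z|^2/(2s)}$. By Cauchy's estimate on $|z|=\sqrt{js}$,
\[
F_0=1,\qquad F_1=0,\qquad |F_j|\le\big(e/(js)\big)^{j/2}\quad(j\ge2).
\]
Define $g$ by
\begin{equation}\label{eq:split}
p(x)=e^{-tx}\sum_{0\le j\le s/400}F_j(tx)^j+g(x).
\end{equation}
Fix a node $o$ and a vector with $\|u\|_\infty\le1$. In estimating $(p(X)u)(o)$ we may assume that $u$ vanishes at distances greater than $n$ from $o$.

\textsf{The sum:} The term $j=0$ contributes at most $1$. For $j\le s/400$ we have $e^3(2j+L)/s\le1/4$. By \eqref{eq:deriv}, the other terms contribute at most
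\[
\sum_{2\le j\le s/400}2\Big(\frac{e^3(2j+L)}s\Big)^{j/2}
\le\sum_{j\ge2}2^{3-j}\,\frac{e^3(2j+L)}s\le\frac{CL}s .
\]

\textsf{The remainder:} Let $x\in\cN$ and $z=tx$. Then $\dist(z,[0,\infty))\le1$, so $|e^{-z}|\le e^{2-|z|}$. If $|z|\le s/100$, then $|F_jz^j|\le(e/25)^{j/2}\le3^{-j}$ for $j>s/400$, and hence $|g(x)|\le Ce^{-s/400}$.

Now let $|z|>s/100$. Since $|z|^j\le(2j/e)^je^{|z|/2}$, we have $|F_jz^j|\le2^{-j}e^{|z|/2}$ for $j\le s/400$. The first term in \eqref{eq:split} is therefore at most $Ce^{-s/200}$ in modulus. By \eqref{eq:t} and \eqref{eq:small}, $|p|\le e^{-s/200}$ on $[\mu/200,2]$. The point $x$ is within $n^{-4}$ of this interval, because $|x|>\mu/100$ and $n^{-4}\le1/t\le\mu/200$. So \eqref{eq:markov} gives $|p(x)|\le Ce^{-s/200}$.

We have shown that $|g|\le Ce^{-s/400}$ on $\cN$. By \eqref{eq:crude}, $|(g(X)u)(o)|\le Ce^{-s/800}\le C/s$. Altogether $\|p(X)\|_\infty\le1+CL/s$, and it remains to enlarge $C_2$.
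\end{proof}

\subsection{Smoothers with a larger stability constant}
The next lemma replaces many damped Jacobi steps by a polynomial of degree $n$. It is also used in the lower bound. We keep the notation $L=C_1r\ln n$.

\begin{lemma}\label{l:powers}
For each integer $0\le j\le n^2/(20L)$ there is a polynomial $y_j$ of degree at most $n$, depending only on $j$ and $n$, such that
\[
y_j(0)=1,\qquad \|y_j-(1-x/2)^j\|_{[0,2]}\le4e^{-10L},\qquad \|y_j(X)\|_\infty\le2 .
\]
\end{lemma}
\begin{proof}
Let $S_j$ be a sum of $j$ independent random signs. Then $y^j=\mathbb E\,T_{|S_j|}(y)$, as is seen by putting $y=\cos\phi$ (cf.\ \cite{NR,Carne}). Take $y_j(x)=\mathbb E\,T_{\min(|S_j|,n)}(1-x/2)$. The error bound follows from $\mathbb P(|S_j|>n)\le2e^{-n^2/(2j)}$. The error has degree at most $n^2$, so by \eqref{eq:markov} it is at most $4e^{1-10L}$ on $\cN$. Restricting $u$ as in the previous proof and using \eqref{eq:crude}, we obtain $\|y_j(X)\|_\infty\le1+4e^{1-9L}\le2$.
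\end{proof}

Let $\Phi_\nu(y)=\big(1+2\sum_{j=1}^\nu T_j(2y-1)\big)/(2\nu+1)$ be the normalized Chebyshev polynomial of the fourth kind. By \cite[Section~3.1 and Appendix~A]{Lottes},
\begin{equation}\label{eq:fourth}
|\Phi_\nu(y)|<1,\qquad \frac{(1-y)\Phi_\nu(y)^2}{1-\Phi_\nu(y)^2}\le\frac3{4\nu(\nu+1)},\qquad 0\le y<1 .
\end{equation}
In particular, $\Phi_\nu(1-x/2)$ has smoothing constant at most $3/(2\nu^2)$.

\begin{lemma}\label{l:largeK}
Let $\nu$ be an integer with $1\le\nu\le L$ and $20\nu L\le n^2$. There is $p\in\cS_n$, depending only on $n,\nu,L$, with $\|p(X)\|_\infty\le2\cdot6^\nu$ and $\sigma(p)\le80L/(\nu n^2)$.
\end{lemma}
\begin{proof}
Write $\Phi_\nu(y)=\sum_l\gamma_ly^l$. Its zeros are positive, so $\sum|\gamma_l|=|\Phi_\nu(-1)|\le T_\nu(3)\le6^\nu$. With $\theta=\lfloor n^2/(20\nu L)\rfloor$, set
\[
p=\sum_l\gamma_ly_{l\theta},\qquad f(x)=\Phi_\nu\big((1-x/2)^\theta\big).
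\]
Lemma~\ref{l:powers} gives the bound on $\|p(X)\|_\infty$, as well as $\|p-f\|_{[0,2]}\le4e^{-8L}$. Since $p(0)=f(0)=1$, Markov's inequality yields $|p-f|\le4n^4e^{-8L}x\le x/100$ on $[0,2]$.

For $y=(1-x/2)^\theta\le(1+\theta x/2)^{-1}$ we have $x/(1-y)\le x+2/\theta$. By \eqref{eq:fourth},
\[
\frac x{1-f^2}\le\frac{11}8x+\frac3{2\nu^2\theta}\le5 .
\]
Thus $|p^2-f^2|\le3x/100\le(1-f^2)/4$. It follows that $p\in\cS_n$ and $\sigma(p)\le2/(\nu^2\theta)$. Finally, $\theta\ge n^2/(40\nu L)$.
\end{proof}

\section{A lower bound for all polynomial smoothers}\label{s:lower}
In this section and the next, $\Omega=(0,1)^2$ with Dirichlet conditions. The mesh consists of squares of side $h$, each cut by a diagonal, and all constants are absolute. We measure lengths in units of $h$ when describing the example. A square with constant coefficient $a$ contributes $a/2$ times the sum of the squared differences along its four sides to $u^TAu$. It contributes $a$ to the diagonal at each of its corners.

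\subsection{A chain of rectangles}
Let $2\le r\le n^{1/4}$, and put
\[
b=\lceil\tfrac14\log_2n\rceil,\qquad k=(r-1)b,\qquad \ell=\lceil2n/k\rceil,\qquad \tau=144\ell^2 .
\]
For $1\le j\le k$ let $w_j=2^{(j-1)\bmod b}$ and $a_j=2^{j-1}/w_j$. The numbers $a_j\ge1$ take $r-1$ values. From $b\le2^{b-1}<n^{1/4}$ we obtain
\[
k\asymp r\ln n\asymp L,\qquad k\le\sqrt n,\qquad w_j^2\le\ell,\qquad 2n\le k\ell\le3n,\qquad \sum_jw_j\le2\sqrt n .
\]
Starting from a node $o=o_0$, define $o_j=o_{j-1}+(\ell,w_j)$. Let $Q_j$ be the rectangle with opposite corners $o_{j-1}$ and $o_j$, and give it the coefficient $a_j$. Consecutive rectangles share one node, and the product $a_jw_j$ doubles from each to the next. For $r=2$ this doubling comes from the geometry alone. Let $A_0$, $D_0$, $X_0$ be the matrices of the chain $Q_1\cup\dots\cup Q_k$ with Neumann conditions. The chain satisfies the mesh assumption.

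Let $\cE_j(u)$ be the energy of a real vector $u$ on $Q_j$. On one of the horizontal mesh lines of $Q_j$, the sum of squared differences is at most $2\cE_j(u)/(a_jw_j)$. Join any two nodes of $Q_j$ by two vertical segments and a part of that line. As $w_j\le\ell/w_j$, the change of $u$ along each of the three pieces is at most $(2\ell\,\cE_j(u)/(a_jw_j))^{1/2}$. Therefore
\begin{equation}\label{eq:osc}
(\osc_{Q_j}u)^2\le36\,\ell\,2^{-j}\,\cE_j(u).
\end{equation}
Note also that $Q_j$ contributes $2^{j+1}\ell$ to the trace of $D_0$.

The next lemma shows that a single row of $f(X_0)$ controls $f$ in the complex plane. What matters is that the rate $k\tau\asymp n^2/k$ is much smaller than $n^2$. We denote by $e_o$ the coordinate vector of $o$.

\begin{lemma}\label{l:row}
If $f$ is a polynomial of degree at most $2n$ and $\tau|z|\le1/2$, then
\[
|f(z)|\le e^{2k\tau|z|}\,\|e_o^Tf(X_0)\|_1 .
\]
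\end{lemma}
\begin{proof}
Let $u_0=1$. For $i\ge1$ let $u_i$ satisfy $X_0u_i=u_{i-1}$ at every node except $o_k$, and $u_i(o)=0$. Such a vector is obtained by solving with a Dirichlet condition at $o_k$ and adding a constant. Let $M_i(j)$ be the maximum of $|u_i|$ on $Q_1\cup\dots\cup Q_j$, with $M_i(0)=0$ for $i\ge1$.

Let $\varphi$ equal $u_i-u_i(o_j)$ on $Q_j$, the constant $u_i(o_{j-1})-u_i(o_j)$ on the earlier rectangles, and zero on the later ones. Since $\varphi(o_k)=0$,
\[
\cE_j(u_i)=\varphi^TA_0u_i=\varphi^TD_0u_{i-1}\le2^{j+2}\ell\,M_{i-1}(j)\osc_{Q_j}u_i .
\]
With \eqref{eq:osc} this gives $\osc_{Q_j}u_i\le\tau M_{i-1}(j)$. Hence $M_i(j)\le M_i(j-1)+\tau M_{i-1}(j)$, and by induction $M_i(j)\le\tau^i\binom{i+j-1}{i}$. The vector $u=\sum_iz^iu_i$ therefore satisfies
\[
u(o)=1,\qquad \|u\|_\infty\le(1-\tau|z|)^{-k}\le e^{2k\tau|z|},
\]
and $X_0u=zu$ except at $o_k$. The distance from $o$ to $o_k$ is at least $2n$, so $(f(X_0)u)(o)=f(z)$.
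\end{proof}

\subsection{The main estimate}
We now place many copies of the chain in a poorly conducting background.

\begin{theorem}\label{t:lower}
Let $2\le r\le n^{1/4}$ and $h\le c/n$, and let $J$ be an integer with $1\le J\le c\,h^{-2}n^{-3/2}$. There is a coefficient with $r$ values and contrast at most $n^{Cr}$ such that, for every $p=1-xq\in\cS_n$ and every real matrix $B$,
\begin{equation}\label{eq:main}
\|q\|_{[0,2]}\le\frac{Cn^2}{r\ln n}\Big(\ln\big(2+\|p(X)-B\|_\infty\big)+\frac{\rank B}J\Big).
\end{equation}
\end{theorem}
\begin{proof}
\textsf{The coefficient:} A chain has length at most $3n$ and height at most $2\sqrt n$. So $J$ disjoint copies fit in the interior of the right half of $\Omega$. Set $\alpha=\varepsilon<1$ outside them. Let $\cU$ be the set of their nodes, and let a subscript $\cU$ denote the corresponding principal submatrix. Let $P_0$ be the direct sum of $J$ copies of $p(X_0)$. We claim that, for $\varepsilon=c\,n^{-12}2^{-k}$,
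\begin{equation}\label{eq:decouple}
\|p(X)_{\cU}-P_0\|_\infty\le1\qquad\text{for all }p\in\cS_n .
\end{equation}
The contrast is then at most $2^k/\varepsilon\le n^{Cr}$.

Put $\widehat X=D^{-1/2}AD^{-1/2}$. Let $Z$ be block diagonal, with a block $D_0^{-1/2}A_0D_0^{-1/2}$ for each copy and the principal submatrix of $\widehat X$ on the remaining nodes. Both matrices are symmetric with spectrum in $[0,2]$. The diagonal entries $D_\xi$ are at least $1$ on $\cU$ and equal $4\varepsilon$ elsewhere, and the background contributes $O(\varepsilon)$ to each entry of $A$. By sparsity, $\|\widehat X-Z\|_2\le C\sqrt\varepsilon$. On the curve at distance $n^{-2}$ from $[0,2]$ we have $|p|\le e$. Cauchy's formula and the resolvent identity thus give $\|p(\widehat X)-p(Z)\|_2\le Cn^4\sqrt\varepsilon$.

For $\xi,\eta\in\cU$ we have $p(X)_{\xi\eta}=(D_\eta/D_\xi)^{1/2}p(\widehat X)_{\xi\eta}$. The prefactor is at most $C2^{k/2}$, and it changes by a factor $1+O(\varepsilon)$ when $D$ is replaced by $D_0$. Each row has $O(n^2)$ nonzero entries. The left side of \eqref{eq:decouple} is therefore at most $Cn^62^{k/2}\sqrt\varepsilon$, which proves the claim.

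\textsf{Elimination of $B$:} Put $K=\|p(X)-B\|_\infty$ and $\nu=\lceil\ln(2+K)+(\rank B)/J\rceil$. We must show that $\|q\|_{[0,2]}\le C\nu n^2/k$. By \eqref{eq:sigma} we may assume that $\nu\le c_1k$, with $c_1$ a small constant. Let
\[
\theta=\lfloor n^2/(20\nu L)\rfloor,\qquad \rho=2/\theta .
\]
If $c_1$ is small enough, then $\nu\le L$, $\theta\ge1$, $\rho\asymp\nu k/n^2$, $k\tau\rho\le C\nu$ and $5\tau\rho\le1/2$.

For each copy $i$ and each $l=0,\dots,\nu$, take the row vector $e_o^Ty_{l\theta}(X_0)$ on that copy, extended by zero. By Lemma~\ref{l:powers} its $\ell_1$ norm is at most $2$. There are $J(\nu+1)>\rank B$ such vectors. Hence some combination $\varphi$ of them, with real coefficients $\gamma_{il}$ not all zero, satisfies $\varphi B_{\cU}=0$. With $\psi_i=\sum_l\gamma_{il}y_{l\theta}$, we get from \eqref{eq:decouple}
\[
\sum_i\|e_o^T(\psi_ip)(X_0)\|_1=\|\varphi(P_0-B_{\cU})\|_1\le2(K+1)\sum_{i,l}|\gamma_{il}| .
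\]
Selecting one $i$ and normalizing, we find $\psi=\sum_l\gamma_ly_{l\theta}$ with
\[
\sum_l|\gamma_l|=1,\qquad \|e_o^T\psi(X_0)\|_1\le2,\qquad \|e_o^T(\psi p)(X_0)\|_1\le2e^\nu .
\]
Both $\psi$ and $\psi p$ have degree at most $2n$, and Lemma~\ref{l:row} gives
\begin{equation}\label{eq:disc}
|\psi(z)|\le M,\qquad |\psi(z)p(z)|\le M\qquad\text{for }|z|\le5\rho,\quad\text{where } M=e^{C\nu}.
\end{equation}

\textsf{Division by $\psi$:} Expand $\Psi(y)=\sum_l\gamma_ly^l$ in the polynomials $T_j(4y-3)$. The moduli of the coefficients of $T_j(4y-3)$ add up to $T_j(7)$, and $2T_j(7)\le14^j$ for $j\ge1$. Hence
\[
1=\sum_l|\gamma_l|\le\|\Psi\|_{[1/2,1]}\sum_{j=0}^\nu14^j\le e^{3\nu}\|\Psi\|_{[1/2,1]} .
\]
As $x$ runs over $[0,\rho]$, the values $(1-x/2)^\theta$ cover $[1/2,1]$. By Lemma~\ref{l:powers} there is $x_0\in[0,\rho]$ with
$|\psi(x_0)|\ge e^{-3\nu}-4e^{-10L}\ge e^{-4\nu}$.

On the circle $|z-x_0|=4\rho$, \eqref{eq:disc} implies $\ln^+|p|\le\ln(M/|\psi|)$. By Jensen's formula, the mean of the right side over the circle is at most $\ln(M/|\psi(x_0)|)\le C\nu$. The Poisson kernel of this disc is at most $3$ at points within $2\rho$ of $x_0$. Since $\ln|p|$ is subharmonic, there is an integer $1\le\mu\le C\nu$ such that $|p(z)|\le e^\mu$ for $|z|\le\rho$.

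\textsf{Markov's inequality:} Let $S$ be the Taylor polynomial of $p$ at zero of degree $\mu$. For $0\le x\le\rho/4$,
\[
|p(x)-S(x)|\le e^\mu\sum_{j>\mu}(x/\rho)^j\le x/\rho .
\]
Thus $|S|\le2$ on this interval, and $|S'|\le16\mu^2/\rho$ there by \eqref{eq:markov}. Since $S(0)=1$, we obtain $|q|\le17\mu^2/\rho$ on $[0,\rho/4]$. On $[\rho/4,2]$ we have $|q|\le2/x\le8/\rho$. Hence $\|q\|_{[0,2]}\le C\nu^2/\rho\le C\nu n^2/k$.
\end{proof}

\section{Consequences for smoothing and for two-level methods}\label{s:tl}
\subsection{The optimal smoothing constant}
Let $\sigma_n(r,K)$ be the infimum of $\sigma(p)$ over those $p\in\cS_n$ which satisfy $\|p(X)\|_\infty\le K$ for all $h$ and all coefficients with at most $r$ values.

\begin{theorem}\label{t:law}
For $2\le r\le n^{1/4}$ and $K\ge2$,
\[
\frac c{n^2}\Big(1+\frac{r\ln n}{\ln K}\Big)\le\sigma_n(r,K)\le\frac C{n^2}\Big(1+\frac{r\ln n}{\ln K}\Big).
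\]
For fixed $K$ and large $n$, this order is attained by $p_{m,\kappa}$ with $m=n-1$ and $\sqrt\kappa=m/(C_2r\ln n)$.
\end{theorem}
\begin{proof}
The lower bound follows from \eqref{eq:sigma} and Theorem~\ref{t:lower} with $J=1$ and $B=0$. For bounded $n$, the upper bound is given by $p=1-x/2$. Let $n$ be large, so that the stated $\kappa$ exceeds $1$ and $20L^2\le n^2$. By Theorem~\ref{t:stable}, $\|p_{m,\kappa}(X)\|_\infty\le2$ and $\sigma(p_{m,\kappa})\le C_2r\ln n/m^2$. This proves the last assertion and the upper bound for $K<12$. For $K\ge12$, apply Lemma~\ref{l:largeK} with $\nu=\lfloor\min\{L,\log_6(K/2)\}\rfloor$.
\end{proof}

\begin{remark}
The condition $r\ge2$ is needed. For constant $\alpha$, take $p(x)=\Phi_\nu(1-x/2)^2$, for which $\sigma(p)\le3/(2\nu^2)$. On the infinite grid, \eqref{eq:fourth} bounds the symbol of $p(X)$ at the frequency $\phi\in[-\pi,\pi]^2$ by $C(1+\nu|\phi|)^{-2}$. Each row thus has Euclidean norm at most $C/\nu$, and it has $O(\nu^2)$ nonzero entries. So $\|p(X)\|_\infty\le C$, and odd reflection transfers this bound to $\Omega$.
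\end{remark}

\subsection{Two-level methods with large coarsening ratio}
Let $V_H$ be a proper subspace of dimension $N_H$, let $\pi_A$ be the $A$-orthogonal projection onto it, and let $E=p(X)(I-\pi_A)$. The two-grid identity \cite{FVZ} reads
\[
\|E\|_A^2=1-\frac1{K_{TG}},\qquad
K_{TG}=\sup_{v\ne0}\inf_{v_H\in V_H}\frac{\|v-v_H\|_{\bar R^{-1}}^2}{\|v\|_A^2}.
\]
In matrix form, the approximation and stability assumption of \cite{KVZ} asks that for each $v$ there be $v_H\in V_H$ with
\begin{equation}\label{eq:as}
(h/H)^2\|v-v_H\|_D^2+\|v-v_H\|_A^2\le c_{as}\|v\|_A^2 .
\end{equation}
It implies $K_{TG}\le c_{as}\max\{2,\sigma(p)(H/h)^2\}$. For fixed $r$, the best approximation in Theorem~\ref{t:law} therefore gives uniform convergence, together with $\|p(X)\|_\infty\le2$, at a degree of order $(H/h)\sqrt{r\ln(H/h)}$. The fourth kind polynomial gives uniform convergence at a degree of order $H/h$. The last theorem shows what that saving costs, whichever coarse space of dimension $O(H^{-2})$ is used.

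\begin{theorem}\label{t:tl}
Let $n$ be sufficiently large, $2\le r\le n^{1/4}$ and $h\le c/n$. Let $J=H^{-2}$ be an integer, and assume that $n^2\le(H/h)^2r\ln n$. The coefficient of Theorem~\ref{t:lower} has the following properties.
\begin{enumerate}
\item There is a coarse space of dimension $2H^{-2}$ which satisfies \eqref{eq:as} with an absolute constant $c_{as}$.
\item For every $\beta\ge1$, every coarse space with $N_H\le\beta H^{-2}$, and every $p\in\cS_n$,
\begin{equation}\label{eq:tl}
1-\|E\|_A^2\le C\beta\Big(\frac{nh}H\Big)^2\;\frac{\beta+\ln(2+\|E\|_\infty)}{r\ln n}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Since $J\le h^{-2}n^{-7/4}\ln n$, Theorem~\ref{t:lower} applies. Let $\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of $X$. We use the fact that the $j$-th eigenvalue of the five-point matrix on a square of fixed size has the order $jh^2$.

(1) Let $v$ vanish at the last node $o_k$ of each chain and be orthogonal to the first $J$ eigenvectors of the five-point matrix on $\Omega$. On each chain, \eqref{eq:osc} and the Cauchy--Schwarz inequality give $\max_{Q_j}v^2\le72\ell\,2^{-j}v^TA_0v$. Summing over $j$,
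\[
v^TD_0v\le k\tau\,v^TA_0v\le C(H/h)^2\,v^TA_0v .
\]
Since $\alpha\ge\varepsilon$, we also have $\varepsilon\,v^Tv\le C(H/h)^2v^TAv$. The background adds at most $4\varepsilon$ to each diagonal entry, so $\|v\|_D^2\le C(H/h)^2\|v\|_A^2$. This holds on a subspace of codimension at most $2J$, whence $\lambda_{2J+1}\ge c(h/H)^2$. Take for $V_H$ the span of the first $2J$ eigenvectors of $X$, and $v_H=\pi_Av$.

(2) The coefficient is constant on $(0,1/2)^2$. The minimax principle and $\lambda_j\le2$ therefore give $\lambda_j\le Cjh^2$ for all $j$. Choose $v\ne0$ in the span of the first $N_H+1$ eigenvectors with $\pi_Av=0$. Then $Ev=p(X)v$, and $1-p^2\le2xq$ yields
\[
1-\|E\|_A^2\le2\lambda_{N_H+1}\|q\|_{[0,2]}\le C\beta(h/H)^2\|q\|_{[0,2]} .
\]
Now apply \eqref{eq:main} with $B=p(X)\pi_A$, whose rank is at most $\beta J$.
\end{proof}

To read \eqref{eq:tl}, fix $r$, $\beta\ge2$ and a bound less than one for $\|E\|_A$. Let $H/h$ be large, with $H$ small enough that $h\le c/n$. Taking $n\asymp H/h$, we find that
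\[
\|E\|_\infty\ge(H/h)^{c'r}
\]
for every such method of degree at most $n$. By part (1), uniformly convergent methods of this degree and coarse dimension do exist. Taking instead $n=\lfloor c''(H/h)\sqrt{r\ln(H/h)}\rfloor$, we find that no such method of degree at most $n$ has $\|E\|_\infty\le K$. The constants $c',c''>0$ depend only on $\beta$, the energy bound, and, respectively, the constants in $n\asymp H/h$ and $K$. Both conclusions already hold for coefficients with two values.

\appendix
\section{Proof of Lemma~\ref{l:calc}}
We use the following theorem of Liskevich and Perelmuter \cite[Corollary~3.2]{LP}; see also \cite[Proposition~3]{CD}. \emph{Let $e^{-tY}$ be a self-adjoint, positivity preserving semigroup on $L^2$ which is contractive on $L^\infty$. Then, for $2\le\gamma<\infty$, the operator $e^{-\zeta Y}$ is a contraction on complex $L^\gamma$ whenever $|\arg\zeta|<\arccos(1-2/\gamma)$.}

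\textsf{Reduction of the contrast:} Let $G\ge1$. Order the values of $\alpha$, and reduce to $G$ every ratio of consecutive values that exceeds $G$. This defines, up to a factor, a coefficient $\alpha'$ of contrast at most $G^{r-1}$, with matrices $A'$, $D'$, $X'$. Fix a node $\xi$. For $T\ni\xi$ let $\omega_T=\alpha_T/\max_{T'\ni\xi}\alpha_{T'}$, and define $\omega_T'$ in the same way from $\alpha'$. Then $\omega_T\le\omega_T'\le1$, and $\omega_T=\omega'_T$ unless $\omega_T'\le1/G$. In
\[
X_{\xi\eta}=\frac{\sum_{T\ni\xi}\omega_T(A_T)_{\xi\eta}}{\sum_{T\ni\xi}\omega_T(A_T)_{\xi\xi}},
\]
the terms of the numerator have one sign and the denominator lies in $[1/c_0,c_0^2]$. The same holds for $X'$. Since $|X'_{\xi\eta}|\le\min\{1,D'_\eta/D'_\xi\}$, it follows that
\[
|X_{\xi\eta}-X'_{\xi\eta}|\le C\min\{G^{-1},|X'_{\xi\eta}|\}
\le CG^{-1/2}\min\{1,(D'_\eta/D'_\xi)^{1/2}\}.
\]
Put $\|v\|_{(\gamma)}=(\sum_\xi D'_\xi|v(\xi)|^\gamma)^{1/\gamma}$. For every $\gamma\ge2$ the last estimate gives $(D'_\xi/D'_\eta)^{1/\gamma}|X_{\xi\eta}-X'_{\xi\eta}|\le CG^{-1/2}$. Rows and columns have a bounded number of nonzero entries. With $G=Cn^8$ we thus obtain
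\begin{equation}\label{eq:pert}
\|X-X'\|_{(\gamma)}\le\tfrac12n^{-4}\qquad\text{for all }\gamma\ge2 .
\end{equation}
Moreover, $\|u\|_{(\gamma)}^\gamma/D'_o\le Cn^dG^{r-1}$. Choose $C_1$ so that this bound is at most $e^L$ and $2n^4\le e^{L/2}$. Then, for every matrix $Z$,
\begin{equation}\label{eq:point}
|(Zu)(o)|\le e^{L/\gamma}\|Z\|_{(\gamma)} .
\end{equation}

\textsf{Proof of \eqref{eq:crude}:} The matrix $X'$ is self-adjoint for $\|\cdot\|_{(2)}$, with spectrum in $[0,2]$. By \eqref{eq:pert}, the spectrum of $X$ lies inside $\cN$, and $\|(z-X)^{-1}\|_{(2)}\le2n^4$ on $\partial\cN$. This curve has length at most $2\pi$, so $\|g(X)\|_{(2)}\le2n^4\max_{\cN}|g|$. Apply \eqref{eq:point} with $\gamma=2$.

\textsf{Proof of \eqref{eq:deriv}:} The quoted theorem applies to $Y=X'$. The sine of its angle is $2\sqrt{\gamma-1}/\gamma>\gamma^{-1/2}$, so the sector contains the disc $|\zeta-t|\le t\gamma^{-1/2}$. For $\zeta$ in this disc, the perturbation series along the segment from $0$ to $\zeta$ and \eqref{eq:pert} give $\|e^{-\zeta X}\|_{(\gamma)}\le\exp(|\zeta|n^{-4}/2)\le2$. By Cauchy's estimate and \eqref{eq:point},
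\[
|((tX)^je^{-tX}u)(o)|\le2\,j!\,\gamma^{j/2}e^{L/\gamma}.
\]
Take $\gamma=2+L/j$, and use $j!\le j^j$ and $e^{L/\gamma}\le e^j$. \qed

\end{document}
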